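\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\numberwithin{equation}{section}

\begin{document}

\title{Compressive Sensing with Random Rows of a Gaussian Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a nonnegative measure $u$ on a ball of $\R^d$ from the equations
\[
(G*u)(s_j)=f_j,\qquad j=1,\dots,m,
\]
where $G$ is a Gaussian and the sensors $s_j$ are drawn uniformly from a cube. For any fixed imaging geometry we prove that, with high probability, $m=O(k\log^3k)$ sensors determine every $u$ with $k$ atoms among all nonnegative measures, and that basis pursuit finds it. Neither the separation nor the dynamic range of the atoms is restricted. The earlier guarantees of this kind \cite{EBT,KR} use $(2k+1)^d$ sensors on a product grid. We also show that the random samples control the whole blurred image on an interior cube, with a constant independent of $k$. Both facts come from a version of Descartes' rule of signs for random points in several variables. Finally, for any integrable real analytic blur, $(3^d+d)k$ generic sensors suffice when the sources lie in a small enough ball.
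\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be distinct points of the closed ball $B_r\subset\R^d$, let $s_1,\dots,s_m$ be sensors in the cube $Q=(-1,1)^d$, and put $G_\tau(s)=e^{-|s|^2/2\tau^2}$. The subsampled blur matrix, with columns scaled to have sum one, is
\begin{equation}\label{A}
A_{ji}=\frac{G_\tau(s_j-x_i)}{\sum_{l=1}^m G_\tau(s_l-x_i)}.
\end{equation}
Given $f=A\bar u$, where $\bar u\ge0$ has at most $k$ nonzero entries, one would like to recover $\bar u$ by basis pursuit:
\begin{equation}\label{BP}
\min\{\|u\|_1: Au=f,\ u\in\R^n\}.
\end{equation}

Osher, Mao, Dong and Yin \cite{OMDY} gave a fast linearized Bregman solver for (\ref{BP}), and tested it on incoherent matrices and on signals of very high dynamic range. As the next application they named very blurry data, with $A$ made of random rows of a discrete Gaussian, and they pointed to strongly underdetermined inverse problems for partial differential equations. Li, Osher and Tsai \cite{LOT} pursued this for heat sources, where $\tau^2=2t$. The standard theory of compressive sensing \cite{CRT} does not say how many rows are needed here. When the grid is fine or the blur is wide, neighboring columns of $A$ are almost parallel, and restricted isometry already fails for $k=2$.

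We show that a nearly linear number of random rows is nevertheless enough, in every dimension. Let
\[
\kappa=k+(1+r/\tau^2)^d,\qquad m\ge C\kappa\log^3\kappa ,
\]
and draw the sensors independently and uniformly from $Q$. Fix $\rho<1$. Then, with high probability,
\begin{equation}\label{intro}
\int_{\rho Q}|G_\tau*(u-\bar u)|^2\le Ce^{d/\tau^2}\,\frac1m\sum_{j=1}^m|G_\tau*(u-\bar u)(s_j)|^2
\end{equation}
holds simultaneously for all nonnegative measures $\bar u$ on $B_r$ with at most $k$ atoms and \emph{all} finite nonnegative measures $u$ on $B_r$ (Theorem \ref{gauss}). The constant $C$ depends only on $d$ and $\rho$. In particular (\ref{BP}) is exact on every grid. The number of rows does not depend on $n$, on the distances between the sources or on their amplitudes, and it does not grow as the blur widens. Without a grid at least $(d+1)k$ sensors are necessary, so the dependence on $k$ is optimal up to the logarithms.

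In section 2 we review earlier work and state the results that we use. Section 3 attaches to each exponential sum a Hankel operator with a convex window, chosen by a variational problem. This is the main new tool. In section 4 it yields a sampling inequality for exponential sums with few negative coefficients. Section 5 contains the recovery theorems, including one for blurs that are not Gaussian.

\section{Super-Resolution and Random Sampling}

Up to positive factors, $G_\tau(s-x)$ equals $e^{\langle s,x\rangle/\tau^2}$. The blurred error $G_\tau*(u-\bar u)$ is therefore essentially an exponential sum with any number of positive coefficients and at most $k$ negative ones. For $d=1$, Descartes' rule of signs \cite[Part V]{PS} says that a nonzero sum of this kind has at most $2k$ real zeros, counted with multiplicity. Hence any $2k+1$ sensors suffice. This Chebyshev property underlies the one dimensional theory of super-resolution without separation \cite{SRR,ETTTT}.

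For $d\ge2$ the zeros form hypersurfaces and cannot be counted. The extension to this case was posed as a problem in \cite{SRR}. Eftekhari, Bendory and Tang \cite{EBT} for $d=2$, and Kurmanbek and Robeva \cite{KR} for all $d$, applied the one dimensional theory along each axis and obtained exact recovery from a product grid of $(2k+1)^d$ sensors. These are the results closest to ours. The deconvolution theorems of \cite{BF,MBF} need separated sources with sensors near each of them, and the random sampling theorems of \cite{TBSR,PKP} also need separation. Sums of sinusoids in one variable can be learned without a frequency gap \cite{CKPS,CCSW}, in a setting where the sampling distribution may be designed. We know of no earlier nearly linear bound for a Gaussian blur with $d\ge2$, random sensors and no separation.

From now on $C$ and $c$ are positive constants that depend only on $d$, unless stated otherwise. We write $|E|$ for Lebesgue measure and
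\[
\|F\|_m^2=\frac1m\sum_{j=1}^m|F(s_j)|^2 .
\]
We use four known results.

\medskip\noindent
(F1) \cite[Theorem 1.1]{BDJR}, with a fixed small tolerance. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ whose entries have modulus at most one. Let $M\ge2$ and $m\ge CM\log^2M\log(eN)$. With probability at least $1-2e^{-cm/M}$, every $a$ with $\|a\|_1\le\sqrt M$ and $\mathbb E|\langle a,X\rangle|^2=1$ satisfies $\frac1m\sum_j|\langle a,X_j\rangle|^2\ge\frac12$.

\medskip\noindent
(F2) \cite{BE}. If $g(t)=a_0+\sum_{i=1}^Na_ie^{\alpha_it}$ with real $a_i$ and $\alpha_i$, then $|g'(0)|\le(2N-1)\max_{[-1,1]}|g|$.

\medskip\noindent
(F3) \cite[Theorem 5.14]{LV}. A log-concave probability density $q$ on $\R^d$ with mean zero and identity covariance satisfies $q\le C$ everywhere and $q\ge c$ on $B_{1/9}$.

\medskip\noindent
(F4) The weighted Payne--Weinberger inequality \cite{FNT}. If $D$ is a bounded open convex set, $W>0$ is log-concave on $D$, and $g$ is smooth on $\R^d$, then
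\[
\min_{a\in\R}\int_D(g-a)^2W\le\frac{(\operatorname{diam}D)^2}{\pi^2}\int_D|\nabla g|^2W .
\]

The difficulty in using (F1) is that an exponential sum can be enormously larger near the boundary of a region than inside it. A fixed cutoff leaves an error proportional to the size near the boundary, and this cannot give exact recovery. We shall let each sum choose its own cutoff.

\section{Convex Windows}

For $k\ge1$ and $R\ge0$ let $\mathcal E(k,R)$ be the set of finite sums
\begin{equation}\label{F}
F(s)=\sum_ic_ie^{\langle x_i,s\rangle},\qquad c_i\in\R,\quad x_i\in B_R,
\end{equation}
in which at most $k$ of the $c_i$ are negative. Put
\[
\kappa=k+(1+R)^d.
\]
A \emph{window} is a convex function $V:Q\to[0,\infty)$. Given $F$ and $V$, let $T_V$ be the operator on $L^2(Q)$ with kernel
\[
e^{-V(s)}\,F\Big(\frac{s+s'}2\Big)\,e^{-V(s')}.
\]
Equivalently,
\[
T_V=\sum_ic_i\,e_{x_i}\otimes e_{x_i},\qquad e_x(s)=e^{\langle x,s\rangle/2-V(s)}.
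\]
It is symmetric and has finite rank. We denote its nuclear norm by $\|\cdot\|_*$ and its Hilbert--Schmidt norm by $\|\cdot\|_\HS$. The passage from an exponential sum to a Hankel operator goes back to Prony, and was used for compressive sensing in \cite{CC}. Here the rank is not bounded, but the following substitute holds.

\begin{theorem}\label{rank}
For every $F\in\mathcal E(k,R)$ and every window $V$,
\[
\|T_V\|_*\le C\sqrt\kappa\,\|T_V\|_\HS .
\]
\end{theorem}

\begin{proof}
Write $T=T_V$ and $w=e^{-V}$. Divide $Q$ into $J\le C(1+R)^d$ cubes $D$ of diameter at most $1/(1+R)$. Let $P_0$ be the orthogonal projection onto the span $H_0$ of the functions $w1_D$. Applying (F4) with the weight $w^2$ on each cube, we get
\[
\|(I-P_0)(wg)\|\le(1+R)^{-1}\|w\nabla g\|
\]
for smooth $g$. So there is a linear map $S:L^2(Q)^d\to L^2(Q)$ with $\|S\|\le(1+R)^{-1}$ and $(I-P_0)(wg)=S(w\nabla g)$. Taking $g=e^{\langle x,s\rangle/2}$ gives
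\begin{equation}\label{fix}
e_x=P_0e_x+\tfrac12S(xe_x).
\end{equation}

Let $\Psi$ be the span of the $e_{x_i}$ with $c_i<0$, and let $\Psi'=\Psi+H_0+S(\Psi^d)$. Then $\dim\Psi'\le(d+1)k+J\le C\kappa$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\Psi$ and $\Psi'$. The function $P_0e_x+\frac12S(x\,\Pi e_x)$ lies in $\Psi'$, so (\ref{fix}) shows that for $|x|\le R$
\[
\|(I-\Pi')e_x\|\le\tfrac12\big\|S\big(x(I-\Pi)e_x\big)\big\|\le\tfrac12\|(I-\Pi)e_x\| .
\]
By the Pythagorean theorem,
\[
\|(I-\Pi)e_x\|^2\le\tfrac43\|(\Pi'-\Pi)e_x\|^2 .
\]
Both sides vanish at each $x_i$ with $c_i<0$. We may therefore put $x=x_i$, multiply by $c_i$ and sum over all $i$. The result is $\tr((I-\Pi)T)\le\frac43\tr((\Pi'-\Pi)T)$, and so
\[
\tr T\le\tr\Big(\big(\Pi+\tfrac43(\Pi'-\Pi)\big)T\Big)\le\tfrac43\sqrt{\dim\Psi'}\,\|T\|_\HS .
\]
The quadratic form of $T$ is nonnegative on $\Psi^\perp$, so $T$ has at most $k$ negative eigenvalues. Hence $\|T\|_*\le\tr T+2\sqrt k\,\|T\|_\HS$, and the theorem follows.
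\end{proof}

Next we describe the regions on which a window is nearly affine. They are a form of the Macbeath regions of convex geometry, and we construct them by exponential tilting, as in \cite{BuE}.

\begin{lemma}\label{cells}
Let $V$ be a window. For each $z\in Q$ there are an affine function $\ell_z$ and a Euclidean norm $\|\cdot\|_z$ with closed unit ball $E_z$, both continuous in $z$, such that
\begin{itemize}
\item[(a)] $z+4E_z\subset Q$, and $|V-\ell_z|\le C$ on $z+4E_z$;
\item[(b)] $V(s)-\ell_z(s)\ge c\|s-z\|_z-C$ for all $s\in Q$;
\item[(c)] $|E_y|\le C\,|\{z\in Q:y\in z+E_z\}|$ for all $y\in Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p_a$ be the probability density on $Q$ proportional to $e^{\langle a,s\rangle-V(s)}$. The map that sends $a$ to the mean of $p_a$ is a homeomorphism from $\R^d$ onto $Q$ \cite[Theorem 3.6]{Br}. Choose $a$ so that the mean is $z$, and let $\Sigma$ be the covariance. Then (F3) applies to
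\[
q(y)=\sqrt{\det\Sigma}\;p_a(z+\Sigma^{1/2}y).
\]
If $q(y)\ge q(0)/e$, then $q\ge c$ on the convex hull of $y$ and $B_{1/9}$. This hull has volume at least $c|y|$, so $|y|\le C$. Log-concavity along rays now gives $q(y)\le Ce^{-c|y|}$ for all $y$. Define $\ell_z$ and the norm by
\[
e^{\ell_z(s)-V(s)}=q\big(\Sigma^{-1/2}(s-z)\big)\quad(s\in Q),\qquad\|h\|_z=40\,|\Sigma^{-1/2}h| .
\]
The bounds on $q$ are then (a) and (b).

For (c), let $z\in y+E_y$ and $h\in E_y$. By (a) at $y$, the second difference $V(z+h)+V(z-h)-2V(z)$ is at most $C$. By (a) and (b) at $z$, it is at least $2c\|h\|_z-C$. Thus $E_y\subset C_1E_z$ for some $C_1=C_1(d)\ge1$. It follows that $y\in z+E_z$ for every $z\in y+E_y/C_1$.
\end{proof}

We now choose the window. The aim is to spread the nuclear norm of $T_V$ evenly over $Q$. The idea is analogous to Lewis' change of density \cite{Le}, with the extra constraints that $V$ be convex and nonnegative. Below we identify a bounded function with the operator of multiplication by it.

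\begin{theorem}\label{window}
For every sum $F$ of the form (\ref{F}), the functional
\[
\Phi(V)=\|T_V\|_*+\int_QV
\]
has a minimizer $V$ among windows. For this window and $T=T_V$:
\begin{itemize}
\item[(i)] $\|\beta T\beta\|_*\le C\|\beta\|_\infty^2|E_z|$ for every $z\in Q$ and every bounded real $\beta$ supported in $z+4E_z$;
\item[(ii)] $|\{V>0\}|\le2\|T\|_*$.
\end{itemize}
\end{theorem}

\begin{proof}
A minimizing sequence consists of nonnegative convex functions with bounded integrals. It is therefore locally bounded, and a subsequence converges pointwise to a window $V$. Along this subsequence each $e_{x_i}$ converges in $L^2(Q)$ by dominated convergence, so the nuclear norms converge. By Fatou's lemma $V$ is a minimizer.

Let $T=\sum_i\lambda_i\,g_i\otimes g_i$ with orthonormal $g_i$, and put $\omega=\sum_i|\lambda_i|g_i^2$. Then $\int\omega=\|T\|_*$, and the triangle inequality gives
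\begin{equation}\label{diag}
\|\beta T\beta\|_*\le\int\beta^2\omega .
\end{equation}
Suppose that $\phi$ is bounded and $V+\phi$ is a window. Since $T_{V+\phi}=e^{-\phi}Te^{-\phi}$, the inequality $\Phi(V)\le\Phi(V+\phi)$ and (\ref{diag}) imply
\begin{equation}\label{opt}
\int(1-e^{-2\phi})\,\omega\le\int\phi .
\end{equation}

First take $V+\phi=\max(V,\ell_z+C_2)$, with $C_2=C_2(d)$ so large that $\phi\ge1$ on $z+4E_z$. This is possible by Lemma \ref{cells}(a). By Lemma \ref{cells}(b) we have $0\le\phi(s)\le(C-c\|s-z\|_z)_+$, so $\int\phi\le C|E_z|$. Now (\ref{opt}) gives $\int_{z+4E_z}\omega\le C|E_z|$, and (i) follows from (\ref{diag}).

Next take $V+\phi=(V-t)_+$ with $t>0$, so that $\phi=-\min(V,t)$. Then (\ref{opt}) gives
\[
\int\min(V,t)\le(e^{2t}-1)\|T\|_* .
\]
Dividing by $t$ and letting $t\to0$ proves (ii).
\end{proof}

Property (i) will let us apply (F1) on each ellipsoid separately. Property (ii) will then show that the window is absent from most of the cube.

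\section{A Rule of Signs for Random Points}

We need two preliminary results. The first extends (F2) to sums with many positive terms.

\begin{lemma}\label{bern}
If $g(t)=\sum_ic_ie^{\alpha_it}$ is a finite real sum with at most $k$ negative coefficients, then
\[
|g'(0)|\le(8k+7)\max_{[-1,1]}|g| .
\]
\end{lemma}

\begin{proof}
We may assume that the exponents are distinct. Fix them, and fix the set of at most $k$ indices at which a negative coefficient is allowed. The corresponding sums with $\max_{[-1,1]}|g|\le1$ form a compact convex set, on which $|g'(0)|$ attains its maximum at an extreme point $g$. We may suppose that this $g$ is not constant.

By Descartes' rule, each of $g-1$ and $g+1$ has at most $2k+2$ real zeros, counted with multiplicity. Suppose that $g$ has more than $4k+4$ nonzero terms. Then some nonzero combination $h$ of these terms vanishes at all those zeros to at least the same order. So $|h|\le K(1-g^2)$ on $[-1,1]$ for some $K$, and $g\pm\varepsilon h$ belong to the convex set for small $\varepsilon$. This contradicts extremality. Hence $g$ has at most $4k+4$ terms, and (F2) applies.
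\end{proof}

For $h(s)=\int e^{i\langle\xi,s\rangle}a(\xi)\,d\xi$ let $\|h\|_W=\int|a|$ be the Wiener norm. It dominates $\|h\|_\infty$, is submultiplicative, and is unchanged by invertible affine changes of variable. By Plancherel's theorem, $\|g*g\|_W=\|g\|_{L^2}^2$.

\begin{lemma}\label{samp}
Let $M\ge2$ be an integer and $m\ge CM\log^3M$, and let $s_1,\dots,s_m$ be independent and uniform in $Q$. With probability at least $1-2e^{-cm/M}$, every function $h$ supported in $Q$ with $\|h\|_W\le1$ and Lipschitz constant at most $M^2$ satisfies
\begin{equation}\label{S}
\int|h|^2\le C\big(\|h\|_m^2+1/M\big).
\end{equation}
This remains true if each $s_j$ is then moved by at most $M^{-5/2}$.
\end{lemma}

\begin{proof}
Apply (F1) to $X=(e^{i\langle l,s\rangle})_l$, where $s$ is uniform in $Q$ and $l\in\mathbb Z^d$, $\|l\|_\infty\le M^5$. On the resulting event, by homogeneity, every $p=\sum_la_le^{i\langle l,s\rangle}$ with these frequencies satisfies
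\begin{equation}\label{trig}
2^{-d}\int_Q|p|^2\le2\|p\|_m^2+\|a\|_1^2/M .
\end{equation}

Fix a smooth function $\theta$ that equals one on $Q$ and is supported in $(-\pi,\pi)^d$. The Fourier coefficients of $\theta e^{i\langle\xi,s\rangle}$ on $(-\pi,\pi)^d$ have $\ell_1$ norm at most $C$, uniformly in $\xi$. Since $h=\theta h$ and $\|h\|_W\le1$, the same holds for $h$. It also holds for the product Fej\'er mean $p$ of $h$ of order $M^5$. The Fej\'er kernel of order $N$ has first absolute moment $O(N^{-1/2})$, so $|p-h|\le CM^2M^{-5/2}=CM^{-1/2}$ on $Q$. Thus (\ref{trig}) implies (\ref{S}). Moving the points changes $\|h\|_m$ by at most $M^{-1/2}$.
\end{proof}

We can now prove the central result.

\begin{theorem}\label{main}
Let $0<\rho<1$. There are $C,c>0$, depending only on $d$ and $\rho$, with the following property. Let $\kappa=k+(1+R)^d$ and $m\ge C\kappa\log^3\kappa$, and let $s_1,\dots,s_m$ be independent and uniform in $Q$. Then, with probability at least $1-2e^{-cm/\kappa}$,
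\begin{equation}\label{ineq}
\|F\|_{L^2(\rho Q)}\le C\|F\|_m\qquad\text{for all }F\in\mathcal E(k,R).
\end{equation}
This remains true if each $s_j$ is then moved by at most $c\kappa^{-5/2}$.
\end{theorem}

\begin{proof}
Let $M=\lceil K\kappa\rceil$, where $K=K(d,\rho)\ge1$ is chosen in Step 3, and assume the conclusion of Lemma \ref{samp}. Since $\mathcal E(k,R)$ is closed under multiplication by positive numbers, it is enough to prove that
\[
\|F\|_m^2\le1/M\quad\text{implies}\quad\int_{\rho Q}F^2\le C(d,\rho)/M .
\]
Take such an $F$, and let $V$ and $T$ be given by Theorem \ref{window}. In the three steps below, $C$ depends only on $d$.

\emph{Step 1: a bound on each ellipsoid.} We claim that
\begin{equation}\label{local}
\int_{z+E_z}F^2e^{-4V}\le C/M\qquad\text{for every }z\in Q .
\end{equation}
Let $L$ be a linear map with $L(B_1)=E_z$, and put
\[
\psi(y)=(Fe^{-2\ell_z})(z+Ly).
\]
Fix a smooth function $0\le b\le1$ that equals one on $B_3$ and is supported in $B_4$. Let $\beta(s)=b(L^{-1}(s-z))e^{V(s)-\ell_z(s)}$, which is at most $C$ by Lemma \ref{cells}(a). Since $\ell_z$ is affine, the substitution $s=z+Ly$ turns $\beta T\beta$ into $|\det L|$ times the operator with kernel
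\[
H(y,y')=b(y)\,\psi\Big(\frac{y+y'}2\Big)\,b(y').
\]
By Theorem \ref{window}(i), the latter has nuclear norm at most $C$. So $H(y,y')=\sum_i\sigma_ig_i(y)g_i(y')$, a finite sum with $\sum_i|\sigma_i|\le C$ and $\|g_i\|_{L^2}=1$. We recover the symbol by integrating along antidiagonals, a standard device for Hankel operators (see \cite{Ro}):
\[
\psi(y)\,(b*b)(2y)=\int H(t,2y-t)\,dt=\sum_i\sigma_i\,(g_i*g_i)(2y).
\]
The right side has Wiener norm at most $C$. The fixed smooth function $(b*b)(2y)$ is at least $|B_1|$ on $B_2$. It follows that $|\psi|\le C$ on $B_2$, and that $\|\chi\psi\|_W\le C$, where $0\le\chi\le1$ is a fixed smooth function equal to one on $B_1$ and supported in $B_{3/2}$. The restriction of $\psi$ to any line is an exponential sum with at most $k$ negative coefficients. So Lemma \ref{bern} gives $|\nabla\psi|\le Ck$ on $B_{3/2}$.

Let $h(s)=(\chi\psi)(L^{-1}(s-z))$. It is supported in $z+2E_z\subset Q$, and $\|h\|_W\le C$. By Lemma \ref{cells}(a) and $V\ge0$,
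\[
|h|\le C|F|\ \text{ everywhere},\qquad|F|e^{-2V}\le C|h|\ \text{ on }z+E_z .
\]
If $|E_z|\le1/M$, then (\ref{local}) follows from $|h|\le C$. Otherwise, since $\|L\|\le C$, we have $\|L^{-1}\|\le\|L\|^{d-1}/|\det L|\le CM$. The Lipschitz constant of $h$ is then at most $CkM\le CM^2$. Applying (\ref{S}) to $h/C$ gives
\[
\int h^2\le C\big(\|F\|_m^2+1/M\big)\le C/M,
\]
and (\ref{local}) follows again.

\emph{Step 2: summation.} Write $s=y+t$ and $s'=y-t$. By Lemma \ref{cells}(a) and (b),
\[
V(y+t)+V(y-t)\ge2V(y)+c\|t\|_y-C
\]
whenever $y\pm t\in Q$. Therefore
\begin{equation}\label{hs}
\|T\|_\HS^2=2^d\int_QF(y)^2\int_{y\pm t\in Q}e^{-2V(y+t)-2V(y-t)}\,dt\,dy\le C\int_QF(y)^2e^{-4V(y)}|E_y|\,dy .
\end{equation}
Lemma \ref{cells}(c), Fubini's theorem and (\ref{local}) now give
\begin{equation}\label{small}
\|T\|_\HS^2\le C\int_Q\Big(\int_{z+E_z}F^2e^{-4V}\Big)dz\le C/M .
\end{equation}

\emph{Step 3: removing the window.} By Theorem \ref{window}(ii), Theorem \ref{rank} and (\ref{small}),
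\[
|\{V>0\}|\le C\sqrt{\kappa/M}\le C/\sqrt K .
\]
Let $\eta=(1-\rho)/2$ and choose $K$ so that the right side is less than $\frac12|\eta Q|$. Suppose that $V(z)>0$ at some $z\in(1-\eta)Q$. By convexity, for each $t\in\eta Q$ at least one of $V(z+t)$ and $V(z-t)$ is positive. Then $|\{V>0\}|\ge\frac12|\eta Q|$, a contradiction. So $V=0$ on $(1-\eta)Q$. Restricting the identity in (\ref{hs}) to $y\in\rho Q$ and $t\in\eta Q$, we obtain
\[
2^d\,|\eta Q|\int_{\rho Q}F^2\le\|T\|_\HS^2\le C/M. \qedhere
\]
\end{proof}

Thus a nonzero member of $\mathcal E(k,R)$ cannot vanish at all the sensors, however many terms it has. This is the property that Descartes' rule provides in one variable, and here it comes with a uniform constant.

The restriction to an interior cube is necessary. With probability at least $1/2$, no sensor has first coordinate in $(1-1/m,1)$. Take the Chebyshev polynomial of degree $k-1$ for $[-1,1-1/m]$, as a function of that coordinate. It is a uniform limit of sums with $k$ terms and small exponents, and it is bounded by one at the sensors. On a slab of width $1/(2m)$ it exceeds $\frac12e^{c(k-1)/\sqrt m}$. So for $R>0$, (\ref{ineq}) with $\rho=1$ would need $m\ge k^{2-o(1)}$. The same contrast between interior and boundary appears in Rakhmanov's theorem on polynomials bounded at equispaced points \cite{Ra}.

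\section{Recovery Results}

\subsection{Exact Recovery and Robustness to Noise}

\begin{theorem}\label{gauss}
Suppose that the sensors lie in $Q$ and satisfy (\ref{ineq}), and let $r\le R\tau^2$. Let $\bar u$ be a nonnegative measure on $B_r$ with at most $k$ atoms, and let $u$ be any finite nonnegative measure on $B_r$. Then
\begin{equation}\label{stab}
\|G_\tau*(u-\bar u)\|_{L^2(\rho Q)}\le Ce^{d/2\tau^2}\|G_\tau*(u-\bar u)\|_m ,
\end{equation}
with the constant $C$ of (\ref{ineq}). In particular, if $G_\tau*u$ and $G_\tau*\bar u$ agree at the sensors, then $u=\bar u$.
\end{theorem}

\begin{proof}
We have $G_\tau*(u-\bar u)(s)=e^{-|s|^2/2\tau^2}F(s)$, where
\[
F(s)=\int e^{\langle x/\tau^2,s\rangle}e^{-|x|^2/2\tau^2}\,d(u-\bar u)(x).
\]
If $u$ has finite support, then $F\in\mathcal E(k,R)$. In general, approximating $u$ by finitely supported nonnegative measures shows that $F$ is a uniform limit on $Q$ of members of $\mathcal E(k,R)$. So (\ref{ineq}) holds for $F$. Since $e^{-d/2\tau^2}\le e^{-|s|^2/2\tau^2}\le1$ on $Q$, we get (\ref{stab}).

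If the right side of (\ref{stab}) is zero, the analytic function $G_\tau*(u-\bar u)$ vanishes on $\rho Q$ and hence everywhere. The Fourier transform of $G_\tau$ has no zeros, so $u=\bar u$.
\end{proof}

Together with Theorem \ref{main}, this proves (\ref{intro}). One draw of the sensors serves all $\tau\ge\sqrt{r/R}$, or, for the heat equation, all later times. Conversely, exact recovery makes the samples a continuous injective function of the $(d+1)k$ positions and amplitudes on an open set. By invariance of domain, this forces $m\ge(d+1)k$.

Suppose now that the data have root mean square error at most $\sigma$. Consider any method that keeps $u\ge0$ and stops once its root mean square residual is at most $\sigma$, in the manner of the stopping rule of \cite{OMDY}. By (\ref{stab}), it reproduces the clean blurred image in $L^2(\rho Q)$ with error at most $2Ce^{d/2\tau^2}\sigma$. Resolving close sources from that image is of course still ill conditioned. But every stability estimate that assumes the whole image on $\rho Q$ now applies to the random samples, with the noise level multiplied by a factor independent of $k$.

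\subsection{Recovery by Basis Pursuit}

\begin{theorem}
Suppose that the sensors lie in $Q$ and satisfy (\ref{ineq}), and let $r\le R\tau^2$. Let $A$ be the matrix (\ref{A}) for any distinct $x_1,\dots,x_n\in B_r$. Then every $\bar u\ge0$ with at most $k$ nonzero entries is the unique solution of (\ref{BP}) with $f=A\bar u$.
\end{theorem}

\begin{proof}
We use the column scaling as in \cite{BEZ,SRR}. If $Au=A\bar u$, adding the rows gives $\sum_iu_i=\|\bar u\|_1$. If also $\|u\|_1\le\|\bar u\|_1$, then $u\ge0$. Theorem \ref{gauss}, applied to the corresponding measures on the points $x_i$, gives $u=\bar u$.
\end{proof}

Rounding a uniform point of $Q$ to the center of its pixel selects a uniformly random pixel. By the last sentence of Theorem \ref{main}, the result therefore covers random rows of a discrete Gaussian, provided that the pixel width is at most $c\kappa^{-5/2}$.

For a small step $\delta$, the linearized Bregman iteration converges to the minimizer of $\mu\|u\|_1+\|u\|_2^2/(2\delta)$ subject to $Au=f$ \cite{COS}. For all large $\mu$ this minimizer solves (\ref{BP}) \cite{Yin}. For such $\mu$ the iteration therefore converges to $\bar u$ itself. We make no claim about its speed on these matrices.

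\subsection{Recovery of Tight Clusters under a General Blur}

Kurmanbek and Robeva \cite{KR} ask about blurs that are not products of functions of one variable, such as the Airy pattern. We can treat these when the sources occupy a region much smaller than the blur. In this regime the logarithms also disappear.

\begin{theorem}\label{general}
Let $\varphi\not\equiv0$ be real analytic and integrable on $\R^d$, and let $m\ge(3^d+d)k$. For almost every $(s_1,\dots,s_m)\in(\R^d)^m$ there is $\varepsilon>0$ with the following property. Every nonnegative measure $\bar u$ on $B_\varepsilon$ with at most $k$ atoms is the only finite nonnegative measure on $B_\varepsilon$ with the samples $(\varphi*\bar u)(s_j)$, $j=1,\dots,m$.
\end{theorem}

\begin{proof}
Fix sensors for which no such $\varepsilon$ exists. Then there are $\varepsilon_n\to0$ and nonzero differences $\lambda_n=u_n-\bar u_n$ on $B_{\varepsilon_n}$ with $(\varphi*\lambda_n)(s_j)=0$ for all $j$. Let $X_n=\{x_1,\dots,x_k\}\subset B_{\varepsilon_n}$ be a set of $k$ distinct points that contains the atoms of $\bar u_n$. Write $\lambda_n(h)=\int h\,d\lambda_n$ and $N_n=\max_{|\alpha|\le2k}|\lambda_n(x^\alpha)|$.

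\emph{Step 1: a limit at the origin.} Let $h$ be smooth, with all derivatives of order at most $2k$ vanishing at $0$. Then $\|h\|_{C^{2k}(B_{\varepsilon_n})}=O(\varepsilon_n)$. As in Kergin interpolation, apply the formula
\[
g(x)=g(y)+\sum_{i=1}^d(x-y)_i\int_0^1\partial_ig\big(y+t(x-y)\big)\,dt
\]
first to $h$ and then to the successive integrals, with $y=x_1,x_1,\dots,x_k,x_k$. This yields a polynomial $p$ of degree less than $2k$, with coefficients $O(\varepsilon_n)$, such that
\[
|h-p|\le O(\varepsilon_n)\,q\quad\text{on }B_{\varepsilon_n},\qquad q(x)=\prod_{i=1}^k|x-x_i|^2 .
\]
Both $h-p$ and $q$ vanish on $X_n$, and $\lambda_n\ge0$ off $X_n$. Hence
\[
|\lambda_n(h)|\le|\lambda_n(p)|+O(\varepsilon_n)\lambda_n(q)\le O(\varepsilon_n)N_n .
\]
In particular $N_n\ne0$, since otherwise all moments of $\lambda_n$ would vanish. Rescale so that $N_n=1$, and pass to a subsequence along which $\lambda_n(x^\alpha)\to a_\alpha$ for $|\alpha|\le2k$. For every smooth $h$ we then have
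\[
\lambda_n(h)\to\Lambda_a(h):=\sum_{|\alpha|\le2k}a_\alpha\frac{\partial^\alpha h(0)}{\alpha!}.
\]
Moreover $\|a\|_\infty=1$, and
\begin{equation}\label{vanish}
\Lambda_a\big(\varphi(s_j-\cdot)\big)=0,\qquad j=1,\dots,m .
\end{equation}

\emph{Step 2: there are few such limits.} Let $\mathcal P$ be the space of polynomials of degree at most $k$. Those vanishing at $k$ given distinct points form a subspace of codimension $k$. Let $\Gamma$ be the closure of the set of these subspaces in the Grassmannian. It is semialgebraic, of dimension at most $dk$. Let $\Gamma_0$ consist of the $U\in\Gamma$ that contain every monomial of degree $k$ and whose elements all vanish at $0$.

Along a further subsequence, the subspaces $U_n$ belonging to $X_n$ converge to some $U\in\Gamma$. The elements of $U$ vanish at $0$. Each monomial of degree $k$ is a limit of products $\prod_{i=1}^k(x-x_i)_{l_i}\in U_n$. So $U\in\Gamma_0$.

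Let $I$ be the ideal generated by $U$. Take $p,p'\in U$, approximate them by $p_n,p_n'\in U_n$, and let $g$ be a polynomial with $g(0)=0$. Since $\lambda_n\ge0$ off $X_n$,
\[
|\lambda_n(gp_np_n')|\le\max_{B_{\varepsilon_n}}|g|\;\lambda_n\big(p_n^2+(p_n')^2\big)\to0 .
\]
Thus $\Lambda_a(gpp')=0$, and in particular $\Lambda_a$ vanishes on $I^3$.

For any $U\in\Gamma_0$, the ideal $I$ has codimension at most $k$, because $\mathcal P+I$ contains all polynomials. Fix a monomial order. At most $k$ monomials are not leading monomials of elements of $I$. If $x^{\lfloor\alpha/3\rfloor}$ is a leading monomial for $I$, then $x^\alpha$ is one for $I^3$. So $I^3$ has codimension at most $3^dk$. Consequently the semialgebraic set
\[
\mathcal A=\{a:\ \|a\|_\infty=1,\ \Lambda_a\text{ vanishes on }I^3\text{ for some }U\in\Gamma_0\}
\]
has dimension at most $dk+3^dk-1<m$. It contains our limit $a$ and does not depend on the sensors.

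\emph{Step 3: counting dimensions.} We argue as in the finite witness theorem of \cite{AGARD}. For $a\ne0$, the function $s\mapsto\Lambda_a(\varphi(s-\cdot))$ is analytic. It is not identically zero, since its Fourier transform is a nonzero polynomial times $\hat\varphi$. So its zero set has dimension at most $d-1$.

Let $Z$ be the set of $(a,s_1,\dots,s_m)$ such that $a\in\mathcal A$, all $s_j$ lie in a fixed closed cube, and (\ref{vanish}) holds. This is a bounded semianalytic set whose fibers over $a$ have dimension at most $m(d-1)$. By the dimension theory of such sets \cite{DM}, $\dim Z<md$, and so its projection to $(\R^d)^m$ has measure zero. Our sensors lie in the union of these projections over an increasing sequence of cubes, which is again a null set.
\end{proof}

For $\varphi=G_1$, the rescaling in the proof of Theorem \ref{gauss} shows that almost every set of $(3^d+d)k$ sensors gives exact recovery on $B_r$ for all sufficiently large $\tau$. This is the optimal order in $k$. Unlike Theorem \ref{gauss}, the argument gives neither a threshold for $\tau$ nor a stability constant.

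\section{Conclusion}

Random rows of a Gaussian blur form a compressive sensing matrix for nonnegative signals in any dimension, although their columns can be arbitrarily coherent. A nearly linear number of rows recovers all $k$-sparse sources at once. Up to a constant factor, these rows are as robust to noise as the full image on an interior cube.

Three questions remain open. We do not know whether the logarithms are needed at a fixed blur width. We do not know whether the term $(1+R)^d$ can be dropped from Theorem \ref{main}; it enters only through Theorem \ref{rank}, and it dominates when the blur is narrow and $k$ is small. Finally, it would be useful to have a quantitative form of Theorem \ref{general}, especially for the Airy pattern.

\end{document}
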